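# Exact Steps in Quantile-based Sparse Kaczmarz: No Corruption Horizon, but a Square Root per Corrupted Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile-based randomized sparse Kaczmarz method can use either an inexact step or an exact Bregman projection. For the exact step, the known bounds stop at a horizon proportional to the size of the corruptions. We show that this horizon does not exist: without noise, the method converges linearly to the true solution under the weakest possible rank condition. The exact step has a different cost. With $K$ corrupted equations and noise level $\eta$, its worst-case mean square error floor is $\eta^{1/2^K}$ up to logarithms. Its worst-case convergence is only polynomial, with an exponent that we determine up to an absolute constant. Moreover, an arbitrarily small fixed fraction of corrupted equations, appended to a Gaussian system, can stall it for exponentially many iterations. A computable cap on the step removes these effects.

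**Keywords.** Sparse Kaczmarz method, Bregman projection, Quantile, Corrupted linear system, Error horizon

## 1 Introduction

Kaczmarz-type methods update the iterate with one equation at a time. This suits large problems in tomography and compressed sensing, but it lets one bad measurement undo many good steps. We consider data

$$b=A\hat x+b^c+r,\qquad \|b^c\|_0\le K=\beta m,$$

where $A\in\mathbb R^{m\times n}$ has unit rows $a_i$, the vector $\hat x\ne0$ is unknown, $b^c$ contains corruptions of arbitrary size, and $r$ is noise.

Strohmer and Vershynin [12] proved linear convergence of the randomized Kaczmarz method for consistent systems. Its sparse variant [8, 9] starts from $z^0=x^0=0$ and iterates

$$z^{k+1}=z^k-t\,a_i,\qquad x^{k+1}=S_\lambda(z^{k+1}),\tag{1.1}$$

where $S_\lambda$ is soft shrinkage at level $\lambda>0$. The *inexact step* takes $t$ equal to the residual of row $i$. The *exact step* chooses $t$ so that $x^{k+1}$ satisfies equation $i$.

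To handle corruptions, Haddock, Needell, Rebrova and Swartworth [5] used only rows whose residuals lie below the $q$-quantile. Steinerberger [11] gave a deterministic convergence condition, and Jarman and Needell [7] allowed noise. Recent work treats subsampling, streaming and averaging [3, 2, 10]. These papers use Euclidean geometry, where the two steps coincide.

Zhang, Wang and Zhang [14] combined the quantile rule with (1.1). This gives Quantile-RaSK for the inexact step and Quantile-ERaSK for the exact step. Under the spectral condition (2.5) below, they proved linear convergence of the former. Their bound for the latter contains, even when $r=0$, the additional term

$$\frac{2\lambda}{qm}\,\|b-A\hat x\|\,\Big(\sum_i\|a_i\|_1^2\Big)^{1/2}.\tag{1.2}$$

Yet the exact step performs best in their experiments. The guarantee for a later momentum variant [15] also has a horizon tied to the contamination level.

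We therefore ask: *does the quantile protect an exact Bregman projection as well as it protects an inexact one?* We show that (1.2) can be removed entirely, but that the answer is still no. A small residual does not force a short exact step. A corruption of size $\rho^2$ can create an error of size $\rho$, which lets the next corruption pass the quantile test.

Section 2 collects basic tools. Section 3 gives the convergence theorems and the capped step. Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We assume that $K=\beta m\ge1$ and $h=qm$ are integers. Put $\xi=b^c+r$ and $\eta=\|r\|_\infty$, and let $|\hat x|_{\min}$ be the smallest nonzero $|\hat x_j|$. For a dual point $z$, write

$$x=S_\lambda(z),\qquad y=x-\hat x,\qquad u_i=\langle a_i,y\rangle,\qquad v_i=\langle a_i,x\rangle-b_i=u_i-\xi_i .$$

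Superscripts on vectors count iterations, and $y^+$ is the error after one step. The expectation given the first $k$ steps is $\mathbb E_k$.

### 2.2 Bregman distance and projection

Let $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$, so that $f^*(z)=\frac12\|S_\lambda(z)\|^2$. The Bregman distance to $\hat x$ is

$$D(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x),\qquad \nabla D(z)=y .$$

We write $D_k=D(z^k)$ and $\kappa=1+4\lambda/|\hat x|_{\min}$.

**Lemma 2.1.** *We have $D=\sum_jD^{(j)}$, where $D^{(j)}\ge\frac12y_j^2$ depends only on $z_j$, and*

$$\tfrac12\|y\|^2\le D\le\tfrac\kappa2\|y\|^2 .$$

*The first inequality is an equality if $\|y\|<|\hat x|_{\min}$.*

*Proof.* Write $z=x+\lambda\zeta$ with $\zeta\in\partial\|x\|_1$. Then $D^{(j)}=\frac12y_j^2+\lambda(|\hat x_j|-\zeta_j\hat x_j)$. The second term is nonnegative, and it vanishes unless $\hat x_j\ne0$ and $x_j\hat x_j\le0$. In that case $|y_j|\ge|\hat x_j|$, and the term is at most $2\lambda y_j^2/|\hat x|_{\min}$. ∎

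The residual along a step is $v_i(t)=\langle a_i,S_\lambda(z-ta_i)\rangle-b_i$. It is piecewise linear with slope $-\sum_j a_{ij}^2\in[-1,0]$, where the sum runs over the support of $S_\lambda(z-ta_i)$. The exact step $t_i$ is its zero, taken of smallest modulus if it is not unique. Define

$$g_i(t)=\int_0^tv_i(\tau)\,d\tau=f^*(z)-f^*(z-ta_i)-tb_i .$$

**Lemma 2.2.** *For every $t$,*

$$D(z-ta_i)-D(z)=-g_i(t)-t\xi_i.\tag{2.1}$$

*The step $t_i$ has the sign of $v_i$, and for $t$ between $v_i$ and $t_i$,*

$$|v_i|\le|t_i|\le|v_i|+2\lambda\|a_i\|_1,\qquad \tfrac12v_i^2\le g_i(t)\le|tv_i|.\tag{2.2}$$

*Consequently the change $\Delta_i$ of $D$ in an exact step satisfies*

$$\Delta_i\le-\tfrac12u_i^2+w_i,\qquad w_i:=\tfrac12\xi_i^2+2\lambda\sqrt n\,|\xi_i|.\tag{2.3}$$

*Proof.* Identity (2.1) follows from the definitions. Since $\|z-S_\lambda(z)\|_\infty\le\lambda$ for all $z$, we have $|v_i(t)-(v_i-t)|\le2\lambda\|a_i\|_1$. This gives the upper bound on $|t_i|$. The rest of (2.2) holds because $v_i(\cdot)$ is nonincreasing and 1-Lipschitz. Hence $\Delta_i\le-\frac12v_i^2-v_i\xi_i+2\lambda\sqrt n|\xi_i|$, which is (2.3). ∎

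Inequality (2.3) is the estimate behind the noise analysis of Schöpfer and Lorenz [9].

### 2.3 Two key constants

Let $\sigma_{\max}=\|A\|$ and

$$\tilde\sigma=\min_{|I|=h-K}\ \min_{\|x\|=1}\|A_Ix\| .$$

The constant in [14] also minimizes over column subsets, which does not change this value.

The *acceptable set* $B$ consists of the $h$ rows with smallest $|v_i|$, with ties broken arbitrarily. Put $Q=\max_{i\in B}|v_i|$. Every row with $|v_i|<Q$ is acceptable. If more than $m-h$ rows have $|v_i|\ge\alpha$, then $Q\ge\alpha$.

If $q<1-\beta$, at least $(1-q-\beta)m$ uncorrupted rows have $|v_i|\ge Q$. As in [11, 7], this gives

$$Q\le\frac{\sigma_{\max}\|y\|+\|r\|}{\sqrt{(1-q-\beta)m}}.\tag{2.4}$$

With $\nu=\sqrt{\beta/(1-q-\beta)}$, the hypothesis of [14] for corrupted systems is

$$\frac{2q}{q-\beta}\,(2\nu+\nu^2)\,\frac{|\hat x|_{\min}+2\lambda}{|\hat x|_{\min}}<\frac{\tilde\sigma^2}{\sigma_{\max}^2}.\tag{2.5}$$

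## 3 Quantile-ERaSK method

Each iteration of Quantile-ERaSK draws $i$ uniformly from $B$ and applies (1.1) with $t=t_i$.

### 3.1 Quantile-ERaSK for corrupted linear systems

The *logarithmic length* of a set $W\subset(0,\infty)$ is $\int_Wd\tau/\tau$.

**Theorem 3.1 (Corrupted case).** *Let $r=0$, $\beta<q\le1-\beta$ and $\tilde\sigma>0$. Put $M=2\kappa K/\tilde\sigma^2$, and let $\ell$ be the logarithmic length of $\bigcup_{\xi_i\ne0}[\xi_i^2/32,(1+M)w_i]$. Then Quantile-ERaSK satisfies*

$$\mathbb ED_k\le e^{(1+M)\ell}\left(1-\frac{\tilde\sigma^2e^{-M\ell}}{2\kappa h(1+\ell)}\right)^kf(\hat x).$$

*In particular, $x^k\to\hat x$ almost surely.*

**Remark 3.1.** Neither $q\le1-\beta$ nor $\tilde\sigma>0$ can be dropped. If $q>1-\beta$ and $K$ rows are corrupted, a corrupted row is always acceptable, so one is almost surely used infinitely often. If $\tilde\sigma=0$, take $\hat x$ orthogonal to $h-K$ rows and corrupt $K$ other measurements to zero. The iteration then never leaves $0$.

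**Remark 3.2.** A matrix with normalized Gaussian rows has $\tilde\sigma>0$ almost surely once $(q-\beta)m\ge n$. The theorem therefore covers the noiseless experiment of [14] with $m=600$, $n=200$, $q=0.7$ and $\beta=0.2$, for which (2.5) fails.

### 3.2 Quantile-ERaSK for corrupted, noisy linear systems

The rate in Theorem 3.1 deteriorates when some corruptions are small. The next bound is uniform over all corruptions.

**Theorem 3.2 (Corrupted, noisy case).** *Fix $m,n,\lambda,\hat x$, parameters $\beta<q\le1-\beta$, and $\sigma>0$. There are $C,\varepsilon_0>0$, depending only on these data, with the following property. For every $A$ with $\tilde\sigma\ge\sigma$, and all $b^c$, $r$ and $k$ such that*

$$\varepsilon:=\max\Big\{\eta^{1/2^K},\ k^{-\sigma^2/(13\cdot2^K)}\Big\}\le\varepsilon_0,$$

*Quantile-ERaSK satisfies*

$$\mathbb E\|x^k-\hat x\|^2\le C\varepsilon\log^2(1/\varepsilon).$$

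Without corruptions, [9] gives a mean square floor of order $\eta$. Theorem 3.2 loses one square root for each corrupted equation. Theorem 4.1 shows that all of these losses can occur.

### 3.3 A capped step

For $\omega\ge1$, let $t_i^\omega=\operatorname{sign}(v_i)\min\{|t_i|,\omega|v_i|\}$. We call $\omega$ *admissible* if

$$\sum_{i\in B}g_i(t_i^\omega)\ge\frac\omega3\sum_{i\in B}v_i^2 .\tag{3.1}$$

This is a sufficient decrease test of Armijo type [1], applied to the whole acceptable set. It does not involve $\hat x$. By (2.2), the value $\omega=1$ is always admissible and gives the inexact step. The capped method chooses an admissible $\omega_k$, then draws $i$ uniformly from $B$ and uses $t_i^{\omega_k}$.

**Theorem 3.3.** *Let $\beta<q<1-\beta$ and $\mu:=\tilde\sigma^2-(3\nu+2\nu^2)\sigma_{\max}^2>0$. Then the capped method satisfies*

$$\mathbb E_kD_{k+1}\le\Big(1-\frac{\mu\,\omega_k}{3\kappa h}\Big)D_k+\frac{10\,\omega_k\sigma_{\max}^2}{\mu h}\|r\|^2 .$$

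*Proof.* Split $B$ into uncorrupted rows $I$ and corrupted rows $J$, and put $U=\sigma_{\max}\|y\|$. On $I$ we have $\xi_i=r_i$, and on $J$ we have $|\xi_i|\le|u_i|+|v_i|$. By (2.1) and (3.1),

$$h(\mathbb E_kD_{k+1}-D_k)\le-\frac{\omega_k}3\Big[\|v_I\|^2-3\|v_I\|\|r\|-2\|v_J\|^2-3\|v_J\|U\Big].$$

Here $\|v_I\|^2\ge\tilde\sigma^2\|y\|^2-2U\|r\|$ and $\|v_I\|\le U+\|r\|$. By (2.4), $\|v_J\|\le\nu(U+\|r\|)$. Since $\mu>0$ forces $\nu<1/3$, the bracket is at least

$$\mu\|y\|^2-7U\|r\|-4\|r\|^2\ge\frac\mu2\|y\|^2-\frac{30\sigma_{\max}^2}{\mu}\|r\|^2 .$$

Lemma 2.1 completes the proof. ∎

**Remark 3.3.** The condition $\mu>0$ does not involve $\lambda$, and (2.5) implies $\mu\ge\frac29\tilde\sigma^2$. If $\omega_k\le\bar\omega$, the convergence is linear uniformly in $b^c$, with a mean square floor of order $\bar\omega\|r\|^2$.

**Remark 3.4.** The cap preserves the gain from sparsity. If the slopes of $v_i(\cdot)$ have modulus at most $1/\omega$ along the acceptable steps, then $g_i(t_i^\omega)\ge\omega v_i^2/2$, so $\omega$ is admissible. For entries $\pm n^{-1/2}$ and supports of size at most $s$ along these steps, one may take $\omega=n/s$. The $h$ line searches in (3.1) cost $O(mn\log n)$, compared with $O(mn)$ for a dense residual.

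### 3.4 The idea of the convergence proofs

A corrupted row is rejected when $D\ll\xi_i^2$, and by (2.3) it is harmless when $D\gg w_i$. It matters only in the window between these scales. We replace $D$ by a concave function $\Phi(D)$ that flattens inside each window, so that long upward jumps cost little. Concave changes of scale are a familiar way to obtain contraction for Markov processes; see, for example, [4]. For Theorem 3.2 we also locate a gap among the sizes $|\xi_i|$ and treat all rows below it as noise.

## 4 Worst-case examples

Every system in this section satisfies (2.5). By Theorem 3.3, the inexact and capped steps converge on them at a uniform linear rate, down to a floor quadratic in the noise when $\omega_k$ is bounded.

### 4.1 The effect of the number of corruptions

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $n=8$, $\lambda=1$, $q=19/20$ and $\hat x=-(1,1,0,1,0,1,1,0)$. Let $m\ge C_0K$ be a multiple of $20$. Then there are $c,\eta_0,k_0>0$, depending only on $m$, and systems satisfying (2.5) and $\tilde\sigma^2\ge m/70$, on which Quantile-ERaSK behaves as follows.*

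*(a) For every $0<\eta\le\eta_0$, one such system has noise level $\eta$ and*

$$\mathbb P\big(\|x^k-\hat x\|^2\ge c\,\eta^{1/2^K}\big)\ge0.9\quad\text{for every }k\ge k_0 .$$

*(b) If $K\ge6$, then for every $k\ge k_0$, one such system has $r=0$ and*

$$\mathbb P\big(\|x^k-\hat x\|^2\ge c\,k^{-C_0m/2^K}\big)\ge0.9 .$$

Thus the exponent of $\eta$ in Theorem 3.2 is exact, and the exponent of $k$ is optimal up to an absolute factor. By Theorem 3.1, the system in (b) has to depend on $k$.

### 4.2 Gaussian systems with a few added equations

The preceding examples use entries of very different sizes. In high dimension, a severe slowdown occurs without this feature. Let $q_*=\mathbb P(|Z|\le1)\approx0.683$, where $Z$ is standard normal.

**Theorem 4.2.** *For $q\in(q_*,1)$ there is $\beta_0>0$ such that, for each $\beta\in(0,\beta_0]$, there are $c,C>0$ with the following property. Let $m\ge Cn$. Let $\hat x$ have $s$ nonzero entries, with $C\log m\le s\le cn$ and $|\hat x|_{\min}\ge\lambda$.*

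*One can choose at most $\beta m$ corrupted equations, each involving two unknowns, as follows. If the other equations are exact and have independent normalized Gaussian rows, then with probability at least $1-e^{-cs}$, condition (2.5) holds, $\tilde\sigma^2\ge cm/n$, and Quantile-ERaSK satisfies*

$$\|x^k-\hat x\|\ge c\,\lambda s/\sqrt n\qquad\text{for all }k\le e^{cs}.$$

Take $s$ proportional to $n$ and nonzero entries of size $\lambda$. The exact step then keeps a constant relative error for $e^{\Omega(n)}$ iterations, while the inexact step converges at rate $1-\Omega(1/n)$. In this example $M=O(n)$ and $\ell=O(\log n)$. Theorem 3.1 therefore bounds the delay by $e^{O(n\log n)}$.

## 5 Conclusion

Quantile-ERaSK has no corruption horizon. However, each corrupted equation can halve both its noise exponent and its uniform convergence exponent, and the test (3.1) prevents this.

The constants in Theorems 3.2 and 4.1 depend on $m$, and the factor $\log^2(1/\varepsilon)$ is not shown to be necessary. Our lower bounds use corrupted rows that meet the support of $\hat x$ only weakly. They make no claim about purely Gaussian matrices.

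## Appendix

### A.1 A concave potential

Let $\mathcal L$ be a set of at most $K$ rows with $\xi_j\neq0$ and $|\xi_j|\ge2\eta$. Given numbers $M_j>0$ for $j\in\mathcal L$, put

$$W_j=[\xi_j^2/32,\ (1+M_j)w_j],\qquad W=\bigcup_{j\in\mathcal L}W_j .$$

Let $\psi(\tau)=1+\max\{M_j:\tau\in W_j\}$ on $W$, and let $\psi=0$ elsewhere. Define

$$\phi(t)=\exp\Big(-\int_0^t\psi(\tau)\frac{d\tau}\tau\Big),\qquad\Phi(t)=\int_0^t\phi,\qquad \ell=\int_W\frac{d\tau}\tau,\qquad\Lambda=\int_W(\psi-1)\frac{d\tau}\tau .$$

**Lemma A.1.** *Let $\beta<q\le1-\beta$. Then*

$$e^{-\ell-\Lambda}t\le\Phi(t)\le t,\qquad\Phi(t)\le(1+\ell)e^\Lambda\,t\phi(t),\tag{A.1}$$

*and*

$$\mathbb E_k\Phi(D_{k+1})-\Phi(D_k)\le\frac{\phi(D_k)}h\Big[-\frac{\tilde\sigma^2}2\|y^k\|^2+\sum_{j\in\mathcal L}\min\Big\{w_j,\frac{D_k}{M_j}\Big\}+\sum_{i\notin\mathcal L}w_i\Big].\tag{A.2}$$

*Proof.* The first part of (A.1) follows from $e^{-\ell-\Lambda}\le\phi\le1$. For $\tau\le t$, let $d(\tau)$ be the logarithmic length of $[\tau,t]\setminus W$. Then

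$$\tau\phi(\tau)\le t\phi(t)\,e^{\Lambda}e^{-d(\tau)} .$$

The integral of $e^{-d(\tau)}d\tau/\tau$ is at most $\ell$ over $(0,t]\cap W$ and at most $1$ over $(0,t]\setminus W$. This proves (A.1).

Write $D=D_k$. For $i\in B\setminus\mathcal L$, concavity and (2.3) bound the change of $\Phi$ by $\phi(D)(w_i-u_i^2/2)$. There are at least $h-K$ such rows, so their $u_i^2$ sum to at least $\tilde\sigma^2\|y\|^2$.

Now let $j\in B\cap\mathcal L$. At least $h$ rows are uncorrupted, so $Q\le\|y\|+\eta$. Hence $|\xi_j|\le2\|y\|+\eta$, which gives $|\xi_j|\le4\|y\|$ and

$$D\ge\xi_j^2/32.\tag{A.3}$$

The change of $\Phi$ is at most $\int_D^{D+w_j}\phi\le\phi(D)w_j$. If $w_j>D/M_j$, then $[D,D+w_j]\subset W_j$. On this interval $\phi(t)\le\phi(D)(D/t)^{1+M_j}$, so the integral is at most $\phi(D)D/M_j$. Averaging over $B$ gives (A.2). ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal L$ consist of all corrupted rows, and take $M_j=M$. Then $\Lambda=M\ell$. By Lemma 2.1, the bracket in (A.2) is at most

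$$-\frac{\tilde\sigma^2D_k}\kappa+\frac{KD_k}M=-\frac{\tilde\sigma^2D_k}{2\kappa}.$$

By (A.1), $\mathbb E\Phi(D_k)$ contracts by the stated factor in each step. Applying (A.1) again, with $D_0=f(\hat x)$, gives the bound. Since $\sum_k\mathbb ED_k<\infty$, we have $D_k\to0$ almost surely. ∎

### A.3 Proof of Theorem 3.2

All constants depend only on the fixed data. Put $\delta=\sqrt\varepsilon$, $L=\log(1/\delta)$ and $G=C_3L$. We choose $C_3$ below, and then take $\varepsilon_0$ small enough. In particular $G\ge2$ and $G\delta\le1$. By assumption,

$$\eta\le\delta^{2^{K+1}},\qquad k\ge\delta^{-26\cdot2^K/\sigma^2}.$$

*Step 1: a gap.* Order the rows so that $|\xi_1|\ge|\xi_2|\ge\cdots$, and put $\eta_j=G\delta^{2^j}$. Then $\eta_{j+1}=\eta_j^2/G$ and $|\xi_{K+1}|\le\eta\le\eta_{K+1}/2$. So there is a least $p\in\{0,\dots,K\}$ with $|\xi_{p+1}|<\eta_{p+1}$. Set

$$\mathcal L=\{1,\dots,p\},\qquad Y=\eta_p^2/32\le G^2\delta^2 .$$

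Each $j\in\mathcal L$ has $|\xi_j|\ge\eta_j\ge\eta_p\ge2\eta$. Hence $W\subset[Y,\infty)$, and by (A.3) no row of $\mathcal L$ is acceptable when $D<Y$. Every other row has $w_i\le C_1Y/G$, where $C_1=16+64\lambda\sqrt n$.

*Step 2: the weights.* Let $N_j=7\cdot2^{(K-j)/2}/\sigma^2$, so that $\sum_{j\le K}1/N_j\le\sigma^2/2$. Take

$$M_j=\begin{cases}N_j,&w_j\le|\hat x|_{\min}^2/(2N_j),\\ \kappa N_j,&\text{otherwise.}\end{cases}$$

In both cases Lemma 2.1 gives $\min\{w_j,D/M_j\}\le\|y\|^2/(2N_j)$. In the first case, use $D/M_j$ when $\|y\|<|\hat x|_{\min}$ and use $w_j$ otherwise.

The logarithmic length of $W_j$ is $\log\big((1+M_j)(16+64\lambda\sqrt n/|\xi_j|)\big)$. This is at most $2^jL+O(1)$. It is $O(1)$ in the second case, where $|\xi_j|$ is bounded below. Therefore $\ell=O(L)$ and

$$\Lambda\le\sum_{j\le K}N_j2^jL+O(1)\le\frac{24\cdot2^K}{\sigma^2}L+O(1).$$

Put $\gamma=\sigma^2/(4\kappa h)$ and $\theta=\gamma e^{-\Lambda}/(1+\ell)$. For small $\delta$,

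$$k\theta\ge\delta^{-2^K/\sigma^2},\qquad e^{\ell+\Lambda}/\theta\le\delta^{-C_2},\tag{A.4}$$

where $C_2$ does not depend on $C_3$.

If $D_t\ge Y/2$, the bracket in (A.2) at time $t$ is at most

$$-\frac{\sigma^2}4\|y^t\|^2+\frac{mC_1Y}G\le-\frac{\sigma^2}{4\kappa}D_t,$$

because $G$ is large. Using (A.1), and $\phi=1$ on $[0,Y]$, we obtain

$$\mathbb E_t\Phi(D_{t+1})\le\begin{cases}(1-\gamma)\Phi(D_t),&Y/2\le D_t\le Y,\\(1-\theta)\Phi(D_t),&D_t\ge Y/2.\end{cases}\tag{A.5}$$

*Step 3: crossing the gap.* Split the event $\{D_k\ge Y\}$ according to the last time $t<k$ at which $D_t<Y/2$. By (A.5), paths with no such time contribute at most $(1-\theta)^kD_0$ to $\mathbb E\Phi(D_k)$.

Below $Y$, each step adds at most $C_1Y/G$ to $D$. Hence $D_t<Y/2$ forces $D_{t+1},\dots,D_{t+J}<Y$, where $J=\lfloor G/(2C_1)\rfloor\ge1$. Only times $t\le k-J-1$ can therefore occur. For such $t$ and $j>t$, let

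$$X_j=\Phi(D_j)\,\mathbf 1\{D_t<Y/2,\ D_{t+1},\dots,D_j\ge Y/2\}.$$

Then $X_{t+1}\le Y$, and (A.5) gives $\mathbb EX_k\le Y(1-\gamma)^J(1-\theta)^{k-t-J-1}$. Summing over $t$ and using (A.1),

$$\mathbb ED_k\le Y+e^{\ell+\Lambda}\Big[(1-\theta)^kD_0+\frac{Y(1-\gamma)^J}\theta\Big].$$

Choose $C_3$ so that $(1-\gamma)^J\le\delta^{C_2}$. For small $\delta$, (A.4) now yields

$$\mathbb ED_k\le2Y+\delta^2=O\big(\varepsilon\log^2(1/\varepsilon)\big).$$

Lemma 2.1 completes the proof. ∎

### A.4 Proof of Theorem 4.1

We write equations in terms of $y=x-\hat x$, with each row understood to be normalized. The eight *base equations* are

$$y_2=0,\quad y_1=y_2,\quad y_3=0;\qquad y_4=0,\quad y_5=0;\qquad y_7=0,\quad y_6=y_7,\quad y_8=0 .$$

Each is repeated at least $m/9$ times. The remaining rows, at most $K+3$, are specified below.

Only $m/20$ rows are rejected. So each base equation is drawn with probability at least $1/17$ in every step, and $Q$ is at least its absolute residual.

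For large $C_0$, any $h-K$ rows contain at least $m/20$ copies of each base row. The Gram matrix of the eight base rows has smallest eigenvalue $1-1/\sqrt2$. Hence $\tilde\sigma^2\ge m/70$. Since $\sigma_{\max}^2\le m$, condition (2.5) holds for large $C_0$.

We turn coordinates $1,2,3$ into a *cell* by adding the two equations

$$\rho y_1+y_3=\rho^2\quad(\text{kick}),\qquad y_3=-\alpha\quad(\text{reset}),$$

where $0<\rho\le1/20$ and $0<\alpha\le\rho^2$.

**Lemma A.2.** *Whatever rows are drawn, a cell has the following properties.*

1. *$0\le y_1,y_2\le1$ and $\rho^2-\rho\le y_3\le\rho^2$.*
2. *$Q\ge y_1/3$.*
3. *If $y_1\ge2\rho^3$, then $y_1^+\ge\min\{y_1/2,\rho\}$.*
4. *A kick made when $z_3\le0$ gives $y_1^+\ge\rho$.*

*Proof.* Property 1 holds initially. The equation $y_1=y_2$ replaces both coordinates by a value between them. A kick adds $(\rho\tau,\tau)$ to $(z_1,z_3)$ for some $\tau$, so it moves $y_1$ and $y_3$ weakly in the same direction. It ends on the line through the opposite corners $(0,\rho^2)$ and $(1,\rho^2-\rho)$ of their box, and hence inside the box. The other rows clearly preserve property 1.

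Property 2 follows from $Q\ge\max\{y_2,|y_1-y_2|/\sqrt2\}$.

By property 1, $y_i=\min\{z_i+2,1\}$ for $i=1,2$. The equation $y_1=y_2$ preserves $z_1+z_2$. So either $y_1^+=1$, or $2y_1^+=z_1+z_2+4\ge y_1$.

Finally, suppose a kick ends with $y_1^+<\rho$. Then $y_3^+>0$, so $z_3^+>1$. Since $z_3\le1+\rho^2$, we get $\tau>-\rho^2$ and $y_1^+\ge y_1-\rho^3$. This proves property 3. If also $z_3\le0$, then $\tau>1$ and $z_1^+>-2+\rho$, which contradicts $y_1^+<\rho$. ∎

*Step 1: repeated square roots.* Fix $1\le p\le K$ and a small $\rho_0>0$. Define

$$\rho_j=\sqrt{\rho_{j-1}/10}=\tfrac1{10}(10\rho_0)^{1/2^j}.$$

We assume $\rho_p\le1/20$, so that $\rho_{j-1}\le\rho_j/2$ for $j\le p$. Use the cell with $\rho=\rho_p$ and $\alpha=\rho_0^2$. Add the reset $y_5=-\rho_0^2$ and the kicks

$$\rho_jy_4+y_5=\rho_j^2,\qquad0\le j<p .$$

This makes $p+3$ additional rows. Suppose for now that $Q\ge3\rho_0^2$ throughout, and consider the following sequence of $2p+5$ steps.

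- Use $y_4=0$ and $y_5=0$.
- For $j=0,\dots,p-1$, reset $y_5$ and then use kick $j$.
- Use $y_3=0$, reset $y_3$, and use the kick of the cell.

Each reset has residual $\rho_0^2<Q$ when it is used. Before kick $j$ we have $z_5=-1-\rho_0^2$ and, inductively, $y_4=\rho_{j-1}$, with $y_4=0$ for $j=0$. Its residual is at most $2\rho_j^2$. This is less than $Q$, because $Q\ge y_4=10\rho_j^2$ when $j\ge1$. The exact step has $\tau=1-y_4/\rho_j\in[\frac12,1]$, and it gives $y_5^+=0$ and $y_4^+=\rho_j$.

The last kick has residual at most $\rho_py_1+2\rho_p^2\le\frac3{20}Q+\frac15Q<Q$. By Lemma A.2 it gives $y_1\ge\rho_p$.

Thus, from any reachable state, with probability at least $m^{-(2p+5)}$ either this sequence is completed or $Q$ drops below $3\rho_0^2$. Apply this to consecutive blocks of steps. There is $T=T(m)$ such that, with probability at least $0.95$, one of the two events occurs during the $T$ steps before any given time $k\ge T$. Take $\rho_0$ so small that $\rho_p^2\le2^{-T-1}$. Property 3 then gives

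$$\mathbb P\big(y_1^k\ge2^{-T}\rho_p\big)\ge0.95-\mathbb P\big(Q<3\rho_0^2\text{ at some time}\le k\big).\tag{A.6}$$

*Step 2: part (a).* Take $p=K$ and $3\rho_0^2=\eta$. Replace the equations $y_8=0$ by $y_8=\eta$ and $y_8=-\eta$, with more than $m/20$ copies of each. Then $Q\ge\eta$ always.

The kicks with parameters $\rho_1,\dots,\rho_K$ are the corrupted equations. All other perturbations are at most $\eta$ and count as noise. Since $\rho_K^2\ge\eta^{1/2^K}/100$, (A.6) proves (a).

*Step 3: part (b).* Take $p=K-5$. Turn coordinates $6,7,8$ into a second cell with $\rho=\rho_0$ and $\alpha=\rho_0^2$. There are now $K$ additional rows, all counted as corrupted. By property 2, it suffices to keep $y_6\ge9\rho_0^2$ up to time $k$.

Call a time *low* if $9\rho_0^2\le y_6<\rho_0$. Initially $y_6=1$. By property 3, the first drop below $9\rho_0^2$ is preceded by at least $\log_2(1/(9\rho_0))-1$ consecutive low times.

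Suppose $y_8=0$ is drawn at a low time. Until the next kick of this cell, $y_8\in\{0,-\rho_0^2\}$. While the times remain low, its reset and kick have residuals at most $2\rho_0^2<Q$. Each is therefore drawn with probability $1/h$ per step.

After a reset, $z_8\le-1$, and steps on $y_8=0$ preserve this because they have smallest modulus. By property 4, a reset followed later by a kick ends the run of low times. Hence a run ends within the next $m+1$ steps with conditional probability at least

$$\frac1{17}\binom m2h^{-2}\Big(1-\frac2h\Big)^m\ge c_1,$$

where $c_1>0$ is absolute. The probability of a drop by time $k$ is thus at most

$$k\,(1-c_1)^{\lfloor(\log_2(1/(9\rho_0))-2)/(m+1)\rfloor}.$$

This is at most $0.05$ for $\rho_0=k^{-C'm}$, with $C'$ a large absolute constant and $k$ large. Since $\rho_p^2\ge k^{-64C'm/2^K}/100$, (A.6) proves (b). ∎

### A.5 Proof of Theorem 4.2

Choose $q_1\in(q_*,q)$ and $\varepsilon\in(0,\frac12)$ with $\mathbb P(|Z|\le1+3\varepsilon)<q_1$. Take $\beta_0\le\min\{(q-q_1)/4,(1-q)/2\}$. For a small constant $\delta=\delta(q,\beta)$, put

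$$\rho=\delta\sqrt{s/n},\qquad R=\lambda\rho/2,\qquad H=\delta sR^2=\frac{\delta^3\lambda^2s^2}{4n}.$$

Let $S$ be the support of $\hat x$. Choose a map $\pi:S^c\to S$ whose fibres have size at most $2n/s$. The corrupted equations are

$$\rho\,y_{\pi(j)}\pm y_j=\rho R,\qquad j\notin S,$$

each repeated $N=\lfloor\beta m/(2n)\rfloor\ge\beta m/(4n)$ times. Note that $\kappa\le5$. Below, $C_q$ denotes constants depending only on $q$.

*Step 1: the matrix.* With probability at least $1-e^{-c's}$, where $c'>0$ is a constant, the following hold.

- (G1) $\sigma_{\max}^2\le4m/n$.
- (G2) For every $y$, at most $q_1m$ random rows have $|\langle a_i,y\rangle|<(1+3\varepsilon)\|y\|/\sqrt n$.
- (G3) Every random row has $|a_{il}|\ge1/(5\sqrt n)$ for at least $3s/4$ indices $l\in S$.

For (G1), the matrix of random rows has norm at most $\sqrt{m/n}+O(1)$ with probability at least $1-2e^{-n}$ [13, Theorem 4.6.1]. The corrupted rows have a diagonal Gram matrix with entries at most $2N\le\beta m/n$.

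For (G2), slabs have VC dimension $O(n)$. The expected uniform deviation of their empirical measures is therefore $O(\sqrt{n/m})$ [13, Theorem 8.3.23]. The bounded differences inequality gives concentration, and $\sqrt n\,a_{i1}$ converges in law to $Z$.

For (G3), write $a_i$ as a normalized standard Gaussian vector. That vector has norm at most $1.1\sqrt n$ with probability $1-e^{-\Omega(n)}$, and $\mathbb P(|Z|<0.22)<1/5$. Apply Hoeffding's inequality and a union bound over the rows.

We now fix such a matrix. By (G2), $\tilde\sigma^2\ge(q-q_1)m/(2n)$. Together with (G1), this gives (2.5) for small $\beta_0$. By (G2) and (2.4),

$$(1+3\varepsilon)\|y\|/\sqrt n\le Q\le C_q\sqrt{D/n}.\tag{A.7}$$

*Step 2: the size of a step.* Let $D\ge H$. Then $\|y\|^2\ge2H/5$, so for small $\delta$,

$$\rho R<\varepsilon\|y\|/\sqrt n\le Q.\tag{A.8}$$

For an acceptable corrupted row, Lemma 2.2 gives $|\Delta_i|\le2Q(Q+3\lambda)$. Since $\lambda/\sqrt n=2\delta^{-3/2}\sqrt H/s$, this is at most $C_q\delta^{-3/2}D/s$.

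For an acceptable random row, $D$ decreases along the step. If $D\le s\lambda^2/8$, at most $s/4$ coordinates of $x$ in $S$ vanish at any point of the step. By (G3), the slope of $v_i(\cdot)$ then has modulus at least $s/(50n)$. Hence

$$|\Delta_i|\le50nQ^2/s\le C_qD/s.\tag{A.9}$$

If $D>s\lambda^2/8$, then (2.2) gives $|\Delta_i|\le Q(Q+2\lambda\sqrt n)\le C_qD/\sqrt s$.

For large $s$, no step from $D\ge H$ therefore loses more than $D/4$. On the band $H\le D\le2H$, estimate (A.9) applies, and all steps satisfy $|\Delta_i|\le C''R^2$ with $C''=C''(q,\beta)$.

*Step 3: upward drift.* Let $H\le D\le2H$. Call $j\notin S$ *good* if

$$|y_j|\le(1+\varepsilon)\|y\|/\sqrt n\qquad\text{and}\qquad|y_{\pi(j)}|\le R .$$

The first condition fails for at most $n/(1+\varepsilon)^2\le(1-\varepsilon)n$ indices. The second fails for at most $(2n/s)(4H/R^2)=8\delta n$ indices. For small $\delta$ and $s/n$, at least $\varepsilon n/2$ indices are good. By (A.7) and (A.8), both equations of a good index are acceptable.

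Let $j$ be good, put $l=\pi(j)$, and take the equation whose sign $\varsigma$ satisfies $\varsigma z_j\le0$. We claim that its exact step gives $y_l^+\ge R$. Otherwise $\varsigma y_j^+>0$, so $\varsigma z_j$ has increased by more than $\lambda$. Then $z_l$ has increased by more than $\rho\lambda=2R$. But $y_l$ grows with unit slope in $z_l$ while $|y_l|\le R<|\hat x_l|$. This gives $y_l^+\ge R$, a contradiction.

By Lemma 2.1, every corrupted row belonging to $j$ has $\Delta_i\ge-D^{(j)}-D^{(\pi(j))}$. For the rows just described, we may add $R^2/2$ to this bound. Moreover,

$$\sum_{j\notin S}\big(D^{(j)}+D^{(\pi(j))}\big)\le\frac{2n}sD\le4\delta nR^2 .$$

Together with (A.9), this gives, for small $\delta$,

$$\mathbb E_kD_{k+1}-D_k\ge\frac Nh\Big(\frac{\varepsilon n}4-8\delta n\Big)R^2-C_q\delta R^2\ge\frac{\beta\varepsilon}{64}R^2 .$$

*Step 4: the exit time.* We use the standard exponential drift argument [6]. By Steps 2 and 3, there is $\alpha=\alpha(q,\beta)>0$ such that $\exp(-\alpha D_k/R^2)$ is a supermartingale while $D_k\in[H,2H]$.

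We have $D_0=f(\hat x)>2H$. To fall below $H$, the process must enter $[3H/2,2H]$ at some time and then leave the band downwards. For each entry time, optional stopping bounds the probability of this by

$$e^{-\alpha H/(2R^2)}=e^{-\alpha\delta s/2}.$$

A union bound over $e^{cs}$ entry times shows that, with the stated probability, $D_k\ge H$ for all $k\le e^{cs}$. At all these times, $\|y^k\|^2\ge2H/5=\delta^3\lambda^2s^2/(10n)$. ∎
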